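# The Maximal Value of Cash Bonds under Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one object to one buyer whose valuation and budget are private. A cash bond stops the buyer from overstating her budget. Che and Gale found the bond worthless under affiliation and declining marginal revenue, while Carbajal and Mu'alem showed that under negative affiliation it can multiply revenue by an unbounded factor. We bound this factor, for every distribution, by an explicit index of dependence. We also construct examples showing that the index is the exact worst case for every conditional law of budgets given valuations on a finite grid. It follows that the bond is worthless under affiliation, with no regularity assumption. If all odds ratios between valuation and budget are at least $1/\gamma$, the maximal factor is exactly $\sqrt\gamma$. If the buyer is also negatively affiliated, it is exactly $1+\frac14\ln\gamma$. The factor is unbounded for every fixed negative Gaussian dependence, when marginals are unrestricted, and also when each variable is merely stochastically increasing in the other. All results hold under both ex-post and interim budget constraints.

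## 1 Introduction

We ask how much a seller gains when a budget-constrained buyer can be made to show her money. There is one object, and the buyer privately knows her valuation $V$ and her budget $W$. If she must post a cash bond equal to her reported budget, she can understate $W$ but cannot overstate it.

This relaxation describes an institution that a seller may wish to adopt. It also turns the seller's problem into a linear program on finite type spaces, which makes it a convenient substitute for the original problem. Carbajal and Mu'alem [2] evaluate the substitute by the *maximal value of relaxation* (MVR). This is the supremum, over a family of buyers, of optimal revenue with a bond divided by optimal revenue without one.

Two extremes are known. Che and Gale [4] show that the ratio is one when $V$ and $W$ are affiliated and marginal revenue is declining. Carbajal and Mu'alem [2, Propositions 7 and 8] show that the MVR is infinite for negatively affiliated buyers. They also show that, with a bond, a richer buyer may yield an arbitrarily small fraction of the revenue from a poorer one. In their example the budget is a strictly decreasing function of the valuation. This leaves open how much negative dependence a large gap requires, and whether an irregular distribution can produce a gap with no negative dependence at all.

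We answer both questions. Section 2 defines an index $\kappa(V,W)\ge1$, which measures how well high budgets single out low valuations. Section 3.1 proves that a bond multiplies revenue by at most $\kappa$ (Proposition 1). Section 3.2 gives the matching examples (Proposition 2). Fix any finite matrix of conditional probabilities of budgets given valuations, and let the valuation levels, the budget levels and the marginal of $V$ vary. The MVR of this family is exactly $\kappa$, and so is its revenue non-monotonicity gap.

Sections 3.3 to 3.5 derive the following values. The marginal distributions are unrestricted in every row.

| Family of buyers | MVR | Proposition |
|---|---|---|
| Affiliated, including independent | $1$ | 3 |
| Negatively affiliated, all odds ratios at least $1/\gamma$ | $1+\frac14\ln\gamma$ | 4 |
| All odds ratios at least $1/\gamma$ | $\sqrt\gamma$ | 4 |
| Gaussian dependence with any fixed negative correlation | $\infty$ | 5 |
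| Each variable stochastically increasing in the other | $\infty$ | 6 |

The first row removes the regularity assumption from the affiliated case of [4]. The next two give the sharp quantitative form of the negative result in [2], and they show that negative affiliation is far from the worst case. The last two show that the unbounded gap survives arbitrarily weak negative correlation, and even strong positive correlation.

### Related Work

Che and Gale [4] introduced the comparison, under interim constraints. The schedules of Section 2.3 are inverses of their convex nonlinear prices. Carbajal and Mu'alem [2] work with ex-post constraints, and we use their model and performance measures. Devanur and Weinberg [5] characterize optimal cash-bond mechanisms without regularity and show that $k$ budget levels may require $3\cdot2^{k-1}-1$ lotteries. We know of no earlier bound on the value of the bond that interpolates between the extremes in [2] and [4].

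Our proof shares two devices with earlier work. Mean-preserving splits of prices appear in the solution of the FedEx problem by Fiat et al. [6], and two-point solutions for a public budget appear in Chawla et al. [3]. The new steps are a decomposition of any cash-bond mechanism into layers that respect all budgets simultaneously, and a bound on each layer by $\kappa$.

Haghpanah and Hartline [8] and Yang [15] show, in quasi-linear models, that stochastic monotonicity makes an additional screening instrument useless. Proposition 6 shows that this condition gives no finite bound under hard budgets. Proposition 3 identifies its replacement.

The extremal matrices in Proposition 4 are Warner's randomized response [14], in its $k$-ary form, and the truncated geometric mechanism of Ghosh et al. [7]. Similar trace bounds arise for information leakage under differential privacy [1].

## 2 Setting

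### 2.1 Seller's Problem

A buyer is a random vector $(V,W)$ in $\mathbb R_+^2$. A lottery $(q,p)$ delivers the object with probability $q$ for an expected payment $p\ge0$, and gives type $(v,w)$ utility $vq-p$. Under the *ex-post* constraint of [2], it is *affordable* at budget $w$ if $p\le wq$. Under the *interim* constraint of [4], it is affordable if $p\le w$. Fix either convention. Every argument below covers both.

A mechanism is a Borel map $(x,s):\mathbb R_+^2\to[0,1]\times\mathbb R_+$ that assigns each type an affordable lottery with nonnegative utility. It belongs to $\mathcal M$ if no type strictly prefers another type's lottery that she can afford. It belongs to the cash-bond class $\mathcal N_{cb}\supseteq\mathcal M$ if

$$v\,x(v,w)-s(v,w)\ \ge\ v\,x(\tilde v,\tilde w)-s(\tilde v,\tilde w)\qquad\text{for all }v,\tilde v\text{ and all }\tilde w\le w. \tag{CB}$$

Let $\mathrm{Rev}(V,W)$ and $\mathrm{Rev}_{cb}(V,W)$ be the suprema of $\mathbb E[s(V,W)]$ over $\mathcal M$ and $\mathcal N_{cb}$. For a family $\mathscr B$ of buyers, define the maximal value of relaxation and the non-monotonicity gap by

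$$\mathrm{MVR}(\mathscr B)=\sup_{(V,W)\in\mathscr B}\frac{\mathrm{Rev}_{cb}(V,W)}{\mathrm{Rev}(V,W)},\qquad 
\mathrm{NMG}(\mathscr B)=\sup_{\substack{(V,W)\in\mathscr B\\ (V',W')\ge(V,W)}}\frac{\mathrm{Rev}_{cb}(V,W)}{\mathrm{Rev}_{cb}(V',W')}.$$

Only ratios with positive, finite denominators are included. The dominating buyer $(V',W')$ need not belong to $\mathscr B$.

### 2.2 Measuring Dependence

For intervals, possibly single points, write $I<I'$ if every point of $I$ is below every point of $I'$. A *staircase* consists of budget cutoffs $0\le t_1<\dots<t_n<t_{n+1}=\infty$ and valuation intervals $I_1>\dots>I_n$, with $\mathbb P(V\in I_i,\,W\ge t_1)>0$ for all $i$. It defines the $n\times n$ stochastic matrix

$$P_{ij}=\mathbb P\big(t_j\le W<t_{j+1}\ \big|\ V\in I_i,\ W\ge t_1\big).$$

**Definition 1.** The *staircase index* $\kappa(V,W)$ is the supremum of $\operatorname{tr}P$ over all staircases.

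Taking $n=1$ shows that $\kappa\ge1$. Writing $F_i(j)=\sum_{l\le j}P_{il}$ and telescoping gives

$$\operatorname{tr}P=1+\sum_{i=1}^{n-1}\big(F_i(i)-F_{i+1}(i)\big). \tag{1}$$

Let $K$ be an $r\times k$ stochastic matrix. Denote by $\mathscr B(K)$ the family of buyers with valuations $v_1<\dots<v_r$, each of positive probability, and budgets $w_1<\dots<w_k$, such that $\mathbb P(W=w_j\mid V=v_i)=K_{ij}$. Put $T_{i\ell}=\sum_{j\ge\ell}K_{ij}$. Every buyer in $\mathscr B(K)$ has index

$$\kappa(K)=\max_{\ell}\ \max_{i_\ell\ge i_{\ell+1}\ge\dots\ge i_k}\ \sum_{j=\ell}^k\frac{K_{i_jj}}{T_{i_j\ell}}, \tag{2}$$

where only rows with $T_{i\ell}>0$ are allowed. Indeed, a diagonal entry $P_{jj}$ is an average over the valuations in $I_j$, so replacing $I_j$ by the best such valuation does not lower it. Conversely, grouping equal consecutive rows in (2) produces a staircase.

### 2.3 Schedules

A *schedule* is a continuous, concave, nondecreasing function $Q:[0,\infty)\to[0,1]$ with finitely many linear pieces and $Q(0)=0$. It offers the lotteries $(Q(t),t)$ for $t\ge0$.

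The payments affordable at budget $w$ form an interval $[0,c_Q(w)]$. Here $c_Q(w)=\max\{t:t\le wQ(t)\}$ in the ex-post case, and $c_Q(w)=w$ in the interim case. In both cases $c_Q(w)$ is nondecreasing in $w$ and in $Q$. The largest maximizer of $vQ(t)-t$ is the length $d_Q(v)$ of the set $\{t:vQ'(t)\ge1\}$. Thus an optimal affordable payment for type $(v,w)$ is

$$\sigma_Q(v,w)=\min\{d_Q(v),\,c_Q(w)\},$$

and $(Q\circ\sigma_Q,\sigma_Q)\in\mathcal M$. Define

$$\mathrm{Sch}(V,W)=\sup_Q\ \mathbb E[\sigma_Q(V,W)]\ \le\ \mathrm{Rev}(V,W).$$

Since $\sigma_Q$ is nondecreasing, $(V,W)\le(V',W')$ implies $\mathrm{Sch}(V,W)\le\mathrm{Sch}(V',W')$.

The *slope measure* of $Q$ on an interval is the image under $Q'$ of Lebesgue measure on that interval. Let $\pi$ be the slope measure on $[0,c]$. It has finite support, mass $c$ and first moment $Q(c)$. Because slopes are nonincreasing, the following hold.

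* **(S1)** For $t\le c$, $Q(t)$ is the largest first moment of a submeasure of $\pi$ with mass $t$.
* **(S2)** For every real $z$, $\int(y-z)_+\,d\pi(y)=\max_{0\le t\le c}\,\{Q(t)-zt\}$.
* **(S3)** If $c=c_Q(w)$, then $\sigma_Q(v,w)=\pi\{y:vy\ge1\}$.

For finitely supported measures, write $\pi\preceq\pi'$ if they have the same mass and first moment, and $\int(y-z)_+d\pi\le\int(y-z)_+d\pi'$ for all $z$. This is the convex order. By Strassen's theorem [13], $\pi\preceq\pi'$ if and only if $\pi'=\pi\Gamma$ for a Markov kernel $\Gamma$ that sends each point $y$ to a distribution with mean $y$.

## 3 Revenue Gaps

### 3.1 An Upper Bound for Every Buyer

**Proposition 1.** *Every buyer with $\kappa(V,W)<\infty$ satisfies*

$$\mathrm{Rev}_{cb}(V,W)\ \le\ \kappa(V,W)\,\mathrm{Sch}(V,W)\ \le\ \kappa(V,W)\,\mathrm{Rev}(V,W).$$

*Consequently, $\mathrm{Rev}_{cb}(V,W)\le\kappa(V,W)\,\mathrm{Rev}_{cb}(V',W')$ whenever $(V',W')\ge(V,W)$.*

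*Proof.* The last claim follows from the first and the monotonicity of $\mathrm{Sch}$. We prove the first claim here for finite supports. Appendix A passes to arbitrary buyers.

Let $v_1<\dots<v_r$ and $w_1<\dots<w_k$ be the supports of $V$ and $W$. Let $K$ be the conditional probability matrix, and put $\kappa=\kappa(K)$. Fix $(x,s)\in\mathcal N_{cb}$. The argument uses three lemmas. The first replaces the mechanism by a chain of schedules in which neighbors touch.

**Lemma 1.** *There are schedules $Q_1\le\dots\le Q_k$ such that, with $c_j=c_{Q_j}(w_j)$,*

1. *$s(v_i,w_j)\le\sigma_{Q_j}(v_i,w_j)$ for all $i,j$;*
2. *$Q_{j-1}(c_j)=Q_j(c_j)$ for $j=2,\dots,k$.*

*Proof. Step 1.* Let $\hat Q_j$ be the least nondecreasing concave function lying weakly above the origin and the points $(s(v_i,w_l),x(v_i,w_l))$, for all $i$ and all $l\le j$. Choose $\epsilon>0$ smaller than every positive payment on the grid, and put

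$$Q_j^0(t)=\min\{\hat Q_j(t),\,t/\epsilon\}.$$

These are schedules, and $Q_1^0\le\dots\le Q_k^0$.

Suppose a grid type $(v,w_j)$ receives $(q,p)$ with $p>0$. Individual rationality gives $v>0$. By (CB) and individual rationality, all points defining $\hat Q_j$ lie weakly below the increasing line $t\mapsto q+(t-p)/v$. Hence so do $\hat Q_j$ and $Q_j^0$. Also $Q_j^0(p)=q$, because $p/\epsilon>1$. Thus $p$ maximizes $vQ_j^0(t)-t$, and $p\le c_{Q_j^0}(w_j)$.

*Step 2.* Put $Q_k=Q_k^0$ and work downward. Given a schedule $Q_j\ge Q_j^0$, let $Q_{j-1}$ be the least nondecreasing concave function lying weakly above both $Q_{j-1}^0$ and the point $(c_j,Q_j(c_j))$. Then

$$Q_{j-1}^0\le Q_{j-1}\le Q_j,$$

so $Q_{j-1}$ is a schedule and property 2 holds.

Property 1 holds for $j=k$ by Step 1. Now let a grid type $(v,w_{j-1})$ pay $p>0$ in the original mechanism. We have $p\le c_{j-1}\le c_j$. The maximum of $vQ_{j-1}(t)-t$ is the larger of the maximum under $Q_{j-1}^0$ and the value at the added point. It is therefore attained at $p$ or at $c_j\ge p$. In either case $d_{Q_{j-1}}(v)\ge p$, which gives property 1. ∎

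We now cut the chain into layers. Put $q_j=Q_j(c_j)$, $q_0=c_0=0$, and

$$a_j=q_j-q_{j-1},\qquad b_j=c_j-c_{j-1}.$$

Let $\pi_j$ be the slope measure of $Q_j$ on $[0,c_j]$, with $\pi_0=0$. Let $\eta_1=\pi_1$, and for $j\ge2$ let $\eta_j$ be the slope measure of $Q_{j-1}$ on $[c_{j-1},c_j]$. By property 2, $\eta_j$ has mass $b_j$ and first moment $a_j$. In particular, $b_j=0$ implies $a_j=0$.

For $j\ge2$, the slope measure of $Q_{j-1}$ on $[0,c_j]$ is $\pi_{j-1}+\eta_j$. Since $Q_{j-1}\le Q_j$ with equality at $c_j$, (S2) gives $\pi_{j-1}+\eta_j\preceq\pi_j$. This is trivially true for $j=1$ as well. Choose mean-preserving kernels with $(\pi_{j-1}+\eta_j)\Gamma_j=\pi_j$, and put $\pi_j^\ell=\eta_\ell\Gamma_\ell\cdots\Gamma_j$ for $\ell\le j$. By induction,

$$\pi_j=\sum_{\ell\le j}\pi_j^\ell,\qquad \pi_\ell^\ell\preceq\pi_{\ell+1}^\ell\preceq\dots\preceq\pi_k^\ell, \tag{3}$$

and every $\pi_j^\ell$ has mass $b_\ell$ and first moment $a_\ell$.

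For $y\ge0$, define

$$h_j(y)=\mathbb P(yV\ge1,\ W=w_j),\qquad g_\ell(y)=\mathbb P(yV\ge1,\ W\ge w_\ell).$$

Property 1, (S3) and (3) give

$$\mathbb E[s(V,W)]\ \le\ \sum_j\int h_j\,d\pi_j\ =\ \sum_\ell\sum_{j\ge\ell}\int h_j\,d\pi_j^\ell. \tag{4}$$

Let $\hat g_\ell$ be the least concave majorant of $g_\ell$ on $[0,\infty)$. The function $g_\ell$ is a nondecreasing, right-continuous step function that vanishes near zero. Hence $\hat g_\ell$ is nondecreasing and piecewise linear. It agrees with $g_\ell$ at zero, at its kinks, and beyond its last kink. The second lemma bounds the revenue of one layer.

**Lemma 2.** *Let $Y_\ell,\dots,Y_k$ be nonnegative, finitely supported random variables with mean $\bar y$, whose laws increase in the convex order. Then*

$$\sum_{j\ge\ell}\mathbb E[h_j(Y_j)]\ \le\ \kappa\,\hat g_\ell(\bar y).$$

*Proof.* Take a supporting line $Ay+B$ of $\hat g_\ell$ at $\bar y$, with $A,B\ge0$. Put $Z_j=AY_j+B$. These variables increase in the convex order, have mean $\bar z=\hat g_\ell(\bar y)$, and satisfy $g_\ell(Y_j)\le Z_j$. If $\bar z=0$, the claim follows from $h_j\le g_\ell$. Assume $\bar z>0$.

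Cut $[0,\mathbb P(W\ge w_\ell))$ into consecutive intervals of lengths $\mathbb P(V=v_i,\,W\ge w_\ell)$, taken in decreasing order of $i$. Extend the last nonempty interval to infinity. Let $i(z)$ be the label of the interval containing $z$, and put

$$f_j(z)=K_{i(z)j}/T_{i(z)\ell}.$$

The function $i(z)$ is nonincreasing. By (2),

$$\sum_{j\ge\ell}f_j(z_j)\le\kappa\qquad\text{whenever }0\le z_\ell\le\dots\le z_k. \tag{5}$$

Before the extension, the valuations with $yv_i\ge1$ occupy exactly $[0,g_\ell(y))$. Hence $h_j(y)=\int_0^{g_\ell(y)}f_j(z)\,dz$, and

$$\mathbb E[h_j(Y_j)]\ \le\ \mathbb E\int_0^{Z_j}f_j(z)\,dz\ =\ \int_0^\infty f_j(z)\,\mathbb P(Z_j>z)\,dz\ =\ \bar z\ \mathbb E[f_j(Z_j^*)],$$

where $Z_j^*$ has density $\mathbb P(Z_j>z)/\bar z$ on $[0,\infty)$.

This standard transformation turns the convex order into the usual stochastic order (see [12]). Indeed, $\mathbb P(Z_j^*>z)=\mathbb E[(Z_j-z)_+]/\bar z$ is nondecreasing in $j$ for each $z\ge0$. Using a common quantile, we may therefore take $Z_\ell^*\le\dots\le Z_k^*$. Summing over $j$ and applying (5) proves the lemma. ∎

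The third lemma reassembles the layers into a mechanism that needs no bond.

**Lemma 3.** *There is a schedule $Q$ with at most $2k$ kinks such that*

$$\mathbb E[\sigma_Q(V,W)]\ \ge\ \sum_{\ell:\,b_\ell>0}b_\ell\,\hat g_\ell(a_\ell/b_\ell).$$

*Proof.* If $b_\ell>0$, the description of $\hat g_\ell$ above gives a measure $\zeta_\ell$ on $[0,\infty)$ with at most two atoms, mass $b_\ell$, first moment $a_\ell$, and

$$\int g_\ell\,d\zeta_\ell=b_\ell\,\hat g_\ell(a_\ell/b_\ell).$$

If $b_\ell=0$, put $\zeta_\ell=0$. Let $Q$ be the concave function that starts at the origin, has slope measure $\sum_\ell\zeta_\ell$ on $[0,c_k]$, and is constant afterwards. Since $Q(c_k)=q_k\le1$, it is a schedule, and it has at most $2k$ kinks.

The submeasure $\sum_{\ell\le j}\zeta_\ell$ has mass $c_j$ and first moment $q_j$, so (S1) gives $Q(c_j)\ge q_j$. The lottery $(q_j,c_j)$ is affordable at $w_j$, and hence so is $(Q(c_j),c_j)$. Thus $c_Q(w_j)\ge c_j$. It follows that

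$$\sigma_Q(v,w_j)\ \ge\ \sum_{\ell\le j}\zeta_\ell\{y:vy\ge1\},$$

because the right side is at most $d_Q(v)$ and at most $c_j$. Taking expectations gives $\mathbb E[\sigma_Q(V,W)]\ge\sum_\ell\int g_\ell\,d\zeta_\ell$. ∎

For each $\ell$ with $b_\ell>0$, apply Lemma 2 to the laws $\pi_j^\ell/b_\ell$. Together with (4) and Lemma 3, this yields

$$\mathbb E[s(V,W)]\ \le\ \kappa\sum_{\ell:\,b_\ell>0}b_\ell\,\hat g_\ell(a_\ell/b_\ell)\ \le\ \kappa\ \mathbb E[\sigma_Q(V,W)].$$

This proves Proposition 1 for finite supports. ∎

### 3.2 Matching Examples

The bound cannot be improved for any conditional probability matrix.

**Proposition 2.** *For every finite stochastic matrix $K$,*

$$\mathrm{MVR}(\mathscr B(K))\ =\ \mathrm{NMG}(\mathscr B(K))\ =\ \kappa(K).$$

In the examples, each budget is either negligible or too large to bind. We first record a bound for such buyers.

**Lemma 4.** *Let $0\le\delta<H$. Suppose that, almost surely, $V\le H$ and $W\notin(\delta,H)$. Then*

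$$\mathrm{Rev}(V,W)\ \le\ \delta+\sup_{p\ge0}\ p\,\mathbb P(V\ge p,\ W\ge H).$$

*The same bound holds for $\mathrm{Rev}_{cb}(V,W)$ if $W$ is constant on $\{W\ge H\}$.*

*Proof.* Types with $w\le\delta$ pay at most $\delta$. Any lottery assigned to a valuation $v\le H$ satisfies $p\le Hq$, so it is affordable at all budgets $w\ge H$. A mechanism in $\mathcal M$ therefore satisfies every incentive constraint among types with $v\le H\le w$. So does a mechanism in $\mathcal N_{cb}$, among such types with a common budget.

Condition on $W\ge H$ and average the lotteries of types with equal valuations. This gives an incentive compatible, individually rational mechanism for a buyer without a budget. No such mechanism earns more than the best posted price [10, 11]. ∎

*Proof of Proposition 2.* Proposition 1 gives both upper bounds. For the lower bounds, fix $\ell$ and $i_\ell\ge\dots\ge i_k$ attaining (2). Let $\tau_i=T_{i\ell}$ if this is positive, and $\tau_i=1$ otherwise. For small $\delta>0$, put $N=\sum_{i=1}^r\delta^i$ and

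$$\mathbb P(V=v_i)=\frac{\delta^i}{N},\qquad v_i=\frac{N}{\delta^i\,\tau_i}.$$

Then $1\le v_1<\dots<v_r$. Put $H=v_r$. Choose $w_1<\dots<w_{\ell-1}$ in $(0,\delta]$ and $H\le w_\ell<\dots<w_k$, and draw $W$ according to $K$. For every $i$,

$$v_i\,\mathbb P(V\ge v_i,\ W\ge H)=\sum_{i'\ge i}\delta^{\,i'-i}\,\frac{T_{i'\ell}}{\tau_i}\ \le\ 1+O(\delta),$$

with a constant depending only on $K$. Lemma 4 gives $\mathrm{Rev}(V,W)\le1+O(\delta)$.

With a bond, offer nothing to budgets below $w_\ell$. For $j\ge\ell$, offer the object at price $v_{i_j}$ to budgets in $[w_j,w_{j+1})$, where $w_{k+1}=\infty$. These prices are affordable and nonincreasing in the budget, so the mechanism is in $\mathcal N_{cb}$. Its revenue is at least

$$\sum_{j\ge\ell}v_{i_j}\,\mathbb P(V=v_{i_j},\ W=w_j)=\sum_{j\ge\ell}\frac{K_{i_jj}}{T_{i_j\ell}}=\kappa(K).$$

Finally, let $W'=w_k$ on $\{W\ge w_\ell\}$ and $W'=W$ elsewhere. Then $(V,W')\ge(V,W)$, while Lemma 4 gives $\mathrm{Rev}_{cb}(V,W')\le1+O(\delta)$. Letting $\delta\to0$ proves both lower bounds. ∎

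### 3.3 When the Relaxation Is Exact

Let $\Pi$ be the law of $(V,W)$. For intervals $I<I'$ and $J<J'$, consider the concordant and discordant products

$$C=\Pi(I\times J)\,\Pi(I'\times J'),\qquad D=\Pi(I\times J')\,\Pi(I'\times J).$$

Their quotient $C/D$ is an *odds ratio*. The buyer is *affiliated* if always $D\le C$, and *negatively affiliated* if always $C\le D$. These inequalities follow by integration or summation from the usual pointwise conditions on a density or mass function.

Say that the buyer satisfies the *hazard rate condition* if, for all $I<I'$ and $t<t'$,

$$\mathbb P(W\ge t'\mid V\in I,\ W\ge t)\ \le\ \mathbb P(W\ge t'\mid V\in I',\ W\ge t), \tag{HR}$$

whenever both sides are defined. This condition compares budget distributions across valuations. It does not restrict the shape of either marginal. Affiliation implies it, by taking $J=[t,t')$ and $J'=[t',\infty)$.

**Proposition 3.** *Every buyer satisfying (HR), and in particular every affiliated buyer, has*

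$$\mathrm{Rev}_{cb}(V,W)=\mathrm{Rev}(V,W).$$

*Conversely, if a buyer in $\mathscr B(K)$ violates (HR), then a bond strictly raises revenue from some buyer in $\mathscr B(K)$.*

*Proof.* Under (HR), every summand in (1) is nonpositive, so $\kappa=1$. If (HR) fails, the staircase with $I_1=I'$, $I_2=I$, $t_1=t$ and $t_2=t'$ has trace greater than one. Apply Propositions 1 and 2. ∎

*Remark.* The exponential menus of [5] are never needed for a finitely supported buyer who satisfies (HR). The proof in Section 3.1 uses only the constraints among grid types, so it applies to an optimal solution of that finite linear program. It produces a schedule that is optimal with or without a bond. Each type in the support pays zero, selects one of at most $2k$ kinks, or pays one of the $k$ amounts $c_Q(w_j)$. At most $3k$ nontrivial lotteries are selected.

### 3.4 Exact Gaps under Bounded Odds Ratios

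For $\gamma>1$, let $\mathscr B_\gamma$ contain all buyers for which $D\le\gamma C$ always holds. Let $\mathscr B_\gamma^-$ contain its negatively affiliated members. An additional subscript $k$ restricts a family to buyers with at most $k$ budget levels.

**Proposition 4.** *For $\gamma>1$ and $k\ge2$,*

$$\mathrm{MVR}(\mathscr B_{\gamma,k})=\frac{k\sqrt\gamma}{k-1+\sqrt\gamma},\qquad 
\mathrm{MVR}(\mathscr B^-_{\gamma,k})=1+(k-1)\tanh\frac{\ln\gamma}{4(k-1)}.$$

*With no restriction on the budget distribution,*

$$\mathrm{MVR}(\mathscr B_\gamma)=\sqrt\gamma,\qquad \mathrm{MVR}(\mathscr B_\gamma^-)=1+\tfrac14\ln\gamma.$$

*For each of the four families, NMG equals MVR.*

*Proof.* Take a staircase for a buyer in $\mathscr B_\gamma$. If some $P_{jj}$ is zero, delete $I_j$ and merge its budget interval with an adjacent one. This preserves $t_1$ and does not lower the trace. We may thus assume that the diagonal is positive, which forces $n\le k$ when there are at most $k$ budgets. We may also assume $n\ge2$.

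The valuation intervals are decreasing, so

$$P_{ij}P_{i'j'}\le\gamma\,P_{ij'}P_{i'j}\qquad(i<i',\ j<j'). \tag{6}$$

In particular, every entry of $P$ is positive.

*Step 1: the upper bound for $\mathscr B_\gamma$.* Put $e_i=P_{ii}$ and $S=\sum_ie_i$. For $i<j$, the arithmetic–geometric mean inequality and (6) give

$$e_iP_{ij}+e_jP_{ji}\ \ge\ 2\sqrt{e_ie_jP_{ij}P_{ji}}\ \ge\ 2e_ie_j/\sqrt\gamma.$$

Since rows sum to one,

$$S=\sum_{i,j}e_iP_{ij}\ \ge\ \frac{S^2}{\sqrt\gamma}+\Big(1-\frac1{\sqrt\gamma}\Big)\sum_ie_i^2\ \ge\ S^2\,\frac{n-1+\sqrt\gamma}{n\sqrt\gamma}.$$

Thus $S\le n\sqrt\gamma/(n-1+\sqrt\gamma)$. This bound increases with $n$ and tends to $\sqrt\gamma$.

*Step 2: the upper bound for $\mathscr B_\gamma^-$.* Negative affiliation makes $P_{i+1,j}/P_{ij}$ nondecreasing in $j$. Let $\gamma_i\ge1$ be its last value divided by its first. By (6),

$$\prod_{i=1}^{n-1}\gamma_i=\frac{P_{11}P_{nn}}{P_{1n}P_{n1}}\le\gamma.$$

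Fix $i<n$, and write $F=F_i(i)$ and $F'=F_{i+1}(i)$. Both $F'/F$ and $(1-F')/(1-F)$ are averages of the ratios $P_{i+1,j}/P_{ij}$, over $j\le i$ and $j>i$ respectively. Hence

$$1\le\frac{F(1-F')}{(1-F)F'}\le\gamma_i.$$

Write $F=(1+\tanh\alpha)/2$ and $F'=(1+\tanh\beta)/2$. Then $0\le\alpha-\beta\le\frac12\ln\gamma_i$, and

$$F-F'=\frac{\sinh(\alpha-\beta)}{\cosh(\alpha+\beta)+\cosh(\alpha-\beta)}\ \le\ \tanh\frac{\alpha-\beta}2\ \le\ \tanh\frac{\ln\gamma_i}4.$$

By (1) and the concavity of $\tanh$ on $[0,\infty)$,

$$\operatorname{tr}P\ \le\ 1+(n-1)\tanh\frac{\ln\gamma}{4(n-1)}.$$

This bound increases with $n$ and tends to $1+\frac14\ln\gamma$. Proposition 1 now gives all the upper bounds.

*Step 3: the examples.* Define a $k\times k$ stochastic matrix by

$$R_{ii}=\frac{\sqrt\gamma}{k-1+\sqrt\gamma},\qquad R_{ij}=\frac1{k-1+\sqrt\gamma}\quad(i\ne j).$$

It satisfies (6), and its trace equals the bound in Step 1 with $n=k$.

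Next put $\theta=\gamma^{-1/(2(k-1))}$, and define

$$G_{ij}=\frac{\theta^{|i-j|}}{1+\theta}\quad(j=1,k),\qquad G_{ij}=\frac{(1-\theta)\,\theta^{|i-j|}}{1+\theta}\quad(1<j<k).$$

Summing geometric series shows that $G$ is stochastic. For $i<i'$ and $j<j'$,

$$\frac{G_{ij}G_{i'j'}}{G_{ij'}G_{i'j}}=\theta^{-2m}\in[1,\gamma],$$

where $m$ is the length of $[i,i']\cap[j,j']$. Its trace is $1+(k-1)\frac{1-\theta}{1+\theta}$, which equals the bound in Step 2 with $n=k$.

Let $K$ be $R$ or $G$ with the rows reversed. Taking $\ell=1$ and $i_j=k+1-j$ in (2) shows that $\kappa(K)$ is at least the corresponding trace. The odds-ratio inequalities survive rescaling of rows and summation over intervals. Hence $\mathscr B(K)$ is contained in $\mathscr B_{\gamma,k}$ or $\mathscr B^-_{\gamma,k}$, respectively. Proposition 2 gives the lower bounds for finite $k$, and letting $k\to\infty$ gives the others. ∎

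For instance, when $\gamma=100$, a bond can multiply revenue by any factor below $10$. Under negative affiliation the limit is about $2.15$.

### 3.5 Unbounded Gaps

Correlation, unlike the odds ratio, does not control the value of the bond. For $-1<\rho<1$, let $(X,Y)$ be standard bivariate normal with correlation $\rho$. Let $\mathscr G_\rho$ contain all buyers $(\varphi(X),\psi(Y))$ with $\varphi$ and $\psi$ nonnegative and nondecreasing.

**Proposition 5.** *$\mathrm{MVR}(\mathscr G_\rho)=1$ if $\rho\ge0$, and $\mathrm{MVR}(\mathscr G_\rho)=\infty$ if $\rho<0$.*

*Proof.* For $\rho\ge0$ the normal density is affiliated. Nondecreasing transformations preserve affiliation, so Proposition 3 applies.

Let $\rho<0$ and fix $n$. For large $L$, put $x_j=(n+1-j)L$ and $p_j=1/\mathbb P(X\ge x_j)$, for $j=1,\dots,n$. The points $\rho x_j$ increase with spacing $|\rho|L$. Cut the line at their midpoints into intervals $J_1<\dots<J_n$. Define

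$$V=\max\big(\{0\}\cup\{p_j:X\ge x_j\}\big),\qquad W=jp_1\ \text{ when }Y\in J_j.$$

Lemma 4, with $\delta=0$ and $H=p_1$, gives $\mathrm{Rev}(V,W)\le1$. The prices $p_j$ decrease, so a seller with a bond can charge $p_j$ at budget $jp_1$. This earns

$$\sum_{j=1}^n\mathbb P(Y\in J_j\mid X\ge x_j).$$

Conditional on $X\ge x_j$, the excess $X-x_j$ tends to zero in probability as $L\to\infty$. Also $Y-\rho X$ is independent of $X$ and has a fixed law. Every summand therefore tends to one. Since $n$ is arbitrary, the MVR is infinite. ∎

Our last example shows that affiliation cannot be weakened to stochastic monotonicity, even if the latter holds in both directions.

**Proposition 6.** *For every $M>1$ and $\epsilon>0$, there is a finitely supported buyer such that*

1. *each of $V$ and $W$ is stochastically nondecreasing in the other;*
2. *their correlation coefficient exceeds $1-\epsilon$;*
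3. *$\mathrm{Rev}_{cb}(V,W)>M\,\mathrm{Rev}(V,W)>0$.*

*Proof.* Apply the construction in Proposition 2 to the row-reversed matrix $R$, with $k$ and $\gamma$ large. This gives a buyer satisfying property 3 on a $k\times k$ grid of positive valuations and budgets. Every grid point has probability at least some $m>0$.

Put $\alpha_k=1$ and $\alpha_i=(\alpha_{i+1}+1)/m$ for $i<k$. Add weight $\alpha_i$ at each of $(v_i,0)$ and $(0,w_i)$, add weight $\omega$ at $(0,0)$, and normalize. For $1\le i,j\le k$,

$$\frac m{\alpha_i+1}\ \le\ \mathbb P(W\ge w_j\mid V=v_i)\ \le\ \frac1{\alpha_i}.$$

The upper bound for $i$ equals the lower bound for $i+1$. For large $\omega$, we also have $\mathbb P(W>0\mid V=0)\le m/(\alpha_1+1)$. Thus $W$ is stochastically nondecreasing in $V$. The same argument applies with the variables exchanged.

The added types pay nothing in any mechanism. Both optimal revenues are therefore multiplied by the same normalizing constant, and property 3 persists.

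Finally, mix this buyer with an atom at $(L,L)$ of probability $L^{-3/2}$, where $L$ exceeds all existing coordinates. Property 1 is preserved. The atom contributes at most $L^{-1/2}$ to any revenue and to either mean. It contributes $L^{1/2}$ to each of $\mathbb E[V^2]$, $\mathbb E[W^2]$ and $\mathbb E[VW]$. Properties 2 and 3 hold for all large $L$. ∎

## 4 Final Remarks

With one object and one buyer, the worst-case value of a cash bond is determined by dependence. Irregular marginals and binding budgets never push the gain beyond the staircase index, and posted prices that fall with the bond suffice to approach it on finite grids. Hard budgets enter the index through the conditioning on $W\ge t_1$. Buyers who cannot pay are irrelevant to revenue, so they can make valuation and budget look positively related while the relation among paying buyers is negative.

Our upper bounds also apply to any method of partial verification whose implementable mechanisms lie between $\mathcal M$ and $\mathcal N_{cb}$. They do not address several buyers. The reassembly in Lemma 3 can change the allocation probabilities of individual types, which matters when buyers compete for the object. We leave open whether affiliation alone makes the bond worthless in that setting.

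## Appendix A: Arbitrary Distributions

We complete the proof of Proposition 1. Payments in $\mathcal N_{cb}$ need not be monotone in the budget, so rounding types requires some care. We combine it with a small multiplicative perturbation, in the spirit of the nudging argument in [9].

Fix a buyer with $\kappa=\kappa(V,W)<\infty$, a mechanism $(x,s)\in\mathcal N_{cb}$, and $\lambda>1$. Put $u(v,w)=v\,x(v,w)-s(v,w)$. By (CB), $u$ is $1$-Lipschitz in $v$ and nondecreasing in $w$.

Let $E$ be the set of budgets at which $u(v,\cdot)$ is discontinuous for some rational $v$. It is countable. By the Lipschitz property, $u$ is jointly continuous at every $(v,w)$ with $w\notin E$.

Choose increasing finite sets $D_n\subset\mathbb R_+$, each containing zero, whose union contains $E$ and the nonnegative rationals. For $z\ge0$, let $z^{(n)}$ be the largest element of $D_n$ not exceeding $z$. Then $z^{(n)}\uparrow z$, and $w^{(n)}=w$ eventually if $w\in E$. Hence, for every type,

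$$u(\lambda v^{(n)},w^{(n)})\to u(\lambda v,w).$$

Let $(q,p)$ be the lottery of $(v,w)$, and let $(q_n,p_n)$ be that of $(\lambda v^{(n)},w^{(n)})$. The convergence above and (CB) give

$$\lambda vq_n-p_n\ \ge\ u(\lambda v^{(n)},w^{(n)})\ \ge\ \lambda vq-p-o(1),\qquad vq-p\ \ge\ vq_n-p_n.$$

Adding $\lambda$ times the second inequality to the first yields $(\lambda-1)(p_n-p)\ge-o(1)$. Thus $\liminf_n p_n\ge p$. By Fatou's lemma,

$$\mathbb E[s(V,W)]\ \le\ \liminf_n\ \mathbb E[s(\lambda V^{(n)},W^{(n)})].$$

The finitely supported buyer $(\lambda V^{(n)},W^{(n)})$ has index at most $\kappa$. Indeed, taking preimages of any of its staircases, and deleting steps whose budget interval becomes empty, gives a staircase for $(V,W)$ with the same trace. The finite case and the monotonicity of $\mathrm{Sch}$ therefore give

$$\mathbb E[s(\lambda V^{(n)},W^{(n)})]\ \le\ \kappa\,\mathrm{Sch}(\lambda V,\lambda W)\ =\ \lambda\kappa\,\mathrm{Sch}(V,W).$$

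The equality holds because $\sigma_Q(\lambda v,\lambda w)=\lambda\,\sigma_{\tilde Q}(v,w)$ for the schedule $\tilde Q(t)=Q(\lambda t)$. Letting $\lambda\downarrow1$ and taking the supremum over $\mathcal N_{cb}$ completes the proof. ∎
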